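# Short Training Suffices: Policy Gradient Finds Multistable, Horizon-Independent Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded recurrent memory can hold a cue through arbitrarily long, perturbed delays only if it is multistable. We prove that ordinary training on short episodes finds such a memory. We study Elman networks, GRUs and LSTMs on delayed-cue tasks, with every parameter trained by policy gradient from a small random initialization. Delays of at most one step suffice. In wide networks there is a sharp, computable threshold on the training return. Below it the memory is monostable. Above it the greedy policy recalls a binary cue after every delay, under adversarial perturbations of the state. With more cues, the outcome depends on the shape of the initialization law, which the learning curve does not reveal. Uniform weights give permanent memory of one among $2k$ cues. Laplace weights give permanent memory of $k$ simultaneous bits, but make Elman networks lose robustness on the first task. For a binary cue we also prove success at every finite width.

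## 1 Introduction

Bakija et al. (2026) call a recurrent policy *delay-horizon independent* (DHI) if it acts optimally after every delay between a cue and a decision, with resources that do not grow with the delay. They prove that monostable memory rules out DHI and that robust DHI forces multistability. These results say which policies exist. In their experiments, some networks trained on delays of up to three steps became bistable and solved delays of $10^6$, while others did not. They leave open how to guarantee that training reaches a multistable policy, in particular for the GRU and the LSTM.

There are reasons to doubt that short training could give such a guarantee. The objective involves only the first few iterates of the memory, and monostable networks come arbitrarily close to its supremum. Moreover, having several attractors is not enough: each cue must end up in a region that the readout decodes correctly. The earlier extrapolation theorems for gradient descent that we know of concern linear recurrences, which cannot be robustly DHI. Appendix A reviews related work.

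We prove three results.

**The short-horizon return certifies every horizon.** Along the training trajectory of a wide network, the policy passes from monostable to robustly DHI at an explicit value $J_c$ of the return. No regularizer, curriculum or long episode is used.

**The initialization law selects the attractors.** With several cues, laws that give the same limiting learning curve can give opposite long-horizon behavior. We identify laws that succeed for exclusive cues and for concurrent cues. In the second case training creates at least $2^k$ attractors.

**One bit is learned at every width.** For a binary cue, almost every sufficiently scaled-down initialization leads to DHI, even with a single unit.

## 2 Learning delay-horizon independence

### 2.1 Delayed-cue tasks

Fix $k\ge1$. The cue $\sigma$ is uniform on one of two sets:

- *exclusive cues*, $\Sigma=\{\pm e_1,\dots,\pm e_k\}$, one alternative among $2k$;
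- *concurrent cues*, $\Sigma=\{\pm1\}^k$, that is, $k$ bits at once.

For $k=1$ both are the cue of the T-maze.

At step $t=0,\dots,T$ the agent receives $\sigma_t$, where $\sigma_0=\sigma$ and $\sigma_t=0$ afterwards. It also receives an uninformative observation $o_t\in\mathbb R^q$ with $|o_t|\le1$. At step $T$ it names an element of $\Sigma$, and earns $1$ if that element is $\sigma$ and $0$ otherwise.

### 2.2 Cells and training

Write $\tilde o_t=(o_t,1)$, so that biases are included. The cells have $n$ units and start from the zero state:

$$
\begin{aligned}
\text{Elman:}\quad&h_t=\tanh(Wh_{t-1}+U\sigma_t+B\tilde o_t),\\
\text{GRU:}\quad&h_t=\gamma^z_t\odot h_{t-1}+(1-\gamma^z_t)\odot\tanh(\gamma^r_t\odot Wh_{t-1}+U\sigma_t+B\tilde o_t),\\
\text{LSTM:}\quad&c_t=\gamma^f_t\odot c_{t-1}+\gamma^i_t\odot\tanh(Wh_{t-1}+U\sigma_t+B\tilde o_t),\qquad h_t=\gamma^o_t\odot\tanh c_t .
\end{aligned}
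$$

Each gate is $\gamma^*_t=\operatorname{sig}(W_*h_{t-1}+U_*\sigma_t+B_*\tilde o_t)$, with $\operatorname{sig}$ the logistic function. The state space is $[-1,1]^n$ for the first two cells, for which we put $c_t=h_t$. It is $\mathbb R^n\times[-1,1]^n$ for the LSTM. The output is $y_t=V^\top h_t+b\in\mathbb R^k$, and the policy is

$$\pi(\sigma'\mid y)\propto\exp(\langle\sigma',y\rangle/2),\qquad\sigma'\in\Sigma .$$

During training, $(T,o_0,\dots,o_T)$ is drawn from a fixed law, independently of $\sigma$. Let $p_T$ be the probability of horizon $T$, and let $D<\infty$ be the largest training horizon. We assume $p_0,p_1>0$ for the Elman cell and $p_0=0$ for the gated cells. In particular $D=1$ is allowed.

Let $J(\theta)=\mathbb E\,\pi(\sigma\mid y_T)$ be the expected return. All parameters follow the policy gradient flow

$$\frac{d\theta}{d\tau}=\nabla J(\theta).$$

The entries of $\theta(0)$ are independent copies of $\varepsilon X/\sqrt n$. The *initialization law* $\mu$ of $X$ is symmetric, with variance one and finite fourth moment. We call $\mu$ a *scale mixture* if $X=\sqrt\nu N$, with $N$ standard Gaussian and $\nu\ge0$ independent and nonconstant. Laplace and sparse Gaussian laws are examples.

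### 2.3 Robust delay-horizon independence

An *idle map* is the state update with $\sigma_t=0$ and a fixed observation. It is *monostable* if all its orbits converge to one fixed point.

**Definition 2.1 (Robust DHI).** An *$\eta$-trajectory* is an infinite run from a cue $\sigma$, with arbitrary observations $|o_t|\le1$. After each update, the state may be moved within the state space by at most $\eta$ in Euclidean norm. The policy is *$\eta$-robustly DHI* if these trajectories are uniformly bounded and

$$\inf\ \langle\sigma-\sigma',y_t\rangle>0 ,$$

where the infimum is over all $\sigma\ne\sigma'$, all $\eta$-trajectories from $\sigma$, and all $t\ge0$.

The greedy action is then correct at every horizon, and states carrying different cues stay a fixed distance apart. This implies DHI in the sense of Bakija et al. By their trapping-region argument, every idle map then has at least $|\Sigma|$ attractors.

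## 3 Training dynamics for delay-horizon independence

We define the threshold, state the main theorem, and then examine the roles of the initialization law and of the width. Proofs are deferred to Appendix B.

### 3.1 The critical return

Each cell enters through three constants and a function, obtained by setting its gates to $1/2$.

| Cell | leak $z$ | loop factor $r$ | output factor $\chi$ | $\phi$ |
|---|---|---|---|---|
| Elman | $0$ | $1$ | $1$ | identity |
| GRU | $1/2$ | $1/2$ | $1$ | identity |
| LSTM | $1/2$ | $1/2$ | $1/2$ | $\tanh$ |

Let $s(m)=\pi(\sigma\mid m\sigma)$, which does not depend on $\sigma$. Consider

$$
\Lambda'(\alpha)=\frac{(1-z)^2r^2}{2}\,\frac{\sum_Tp_T\,s'(m_T)\,T\Lambda^{T-1}}{\sum_Tp_T\,s'(m_T)\,\Lambda^{T}},\qquad m_T=\chi(1-z)\alpha\Lambda^T,\qquad\Lambda(0)=z .\tag{1}
$$

Here $\alpha$ will be the product of the input and readout gains, and $\Lambda$ the gain of one idle step.

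**Lemma 3.1.** The solution of (1) exists on $[0,\infty)$, is strictly increasing, and equals $1$ at some $\alpha_c$.

The *critical return* and the *escape rate* are

$$J_c=s\big(\chi(1-z)\alpha_c\big),\qquad\kappa=\frac{s'(0)\chi(1-z)}{k}\sum_Tp_Tz^T>0 ,$$

with $0^0=1$.

### 3.2 Short training yields delay-horizon independence

**Theorem 3.2 (Main theorem).** Take any of the three cells. Let $0<\varepsilon\le(\log n)^{-5}$, and $\varepsilon\le1/n$ for the LSTM. Fix $1/|\Sigma|<J_0<J_c<J_1<J_2<1$. There is an $\eta>0$, independent of $n$, such that the following hold with probability tending to one as $n\to\infty$.

1. At every training time with $J\le J_0$, every idle map is monostable.
2. At every training time with $J_1\le J\le J_2$, the policy is $\eta$-robustly DHI in each of these cases:
   - **(a)** $k=1$, with any $\mu$;
   - **(b)** exclusive cues, with $\mu$ uniform;
   - **(c)** concurrent cues, with $\mu$ a scale mixture.
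3. The return reaches $J_2$ at time $\kappa^{-1}\log(1/\varepsilon)+O(1)$.

The proof separates training from deployment. On training episodes every unit stays close to zero. The gradient builds a rank-$k$ Hebbian matrix whose patterns are the initial values of $U+V$. A softmax policy always benefits from a larger signal, and training pushes the idle gain beyond one.

At deployment the cue is therefore amplified for about $\log n$ steps, until the units saturate. The attractors lie in a region that no training episode visits. Most of the proof consists in showing that each cue reaches the right one.

**Corollary 3.3 (Sampled episodes).** There is a constant $K$ such that parts 1 and 2 hold for REINFORCE (Williams, 1992) with one episode per update and step size $\varepsilon^K$, run until $J$ first exceeds $J_2$. This takes $O(\varepsilon^{-K}\log(1/\varepsilon))$ episodes.

At the largest permitted $\varepsilon$, the number of episodes is polylogarithmic in $n$ for the Elman cell and the GRU, and polynomial for the LSTM.

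### 3.3 The initialization law selects the attractors

Up to $o(1)$, the learning curve does not depend on $\mu$ (Proposition B.3). The hypothesis on $\mu$ in case (b) nevertheless cannot be dropped.

**Theorem 3.4 (Same learning curve, opposite outcome).** In the setting of Theorem 3.2, take the Elman cell, exclusive cues with $k\ge2$, and a scale mixture $\mu$. Fix any $\eta>0$. With probability tending to one, at every training time with $J_1\le J\le J_2$, two different cues have $\eta$-trajectories that coincide after $O(\log n)$ steps. In particular, the policy is not $\eta$-robustly DHI.

These networks are multistable, but their attractors encode combinations of cues. Thus multistability together with a high return does not certify robust DHI.

### 3.4 Width is not needed for a single bit

In a narrow network the units saturate and the gates move during training. A different argument covers this regime.

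**Theorem 3.5 (Every width).** Take any of the three cells, $k=1$, $q=0$ and any $n\ge1$. Let $\theta(0)=\varepsilon\theta_0$, where the vector $U+V$ of $\theta_0$ has no zero entry. There is a $\tau_0$ such that, for every $\tau_1>\tau_0$ and all sufficiently small $\varepsilon$, the policy is $\eta$-robustly DHI for some $\eta>0$ at every time in

$$\kappa^{-1}\log(1/\varepsilon)+[\tau_0,\tau_1].$$

A GRU might be expected to lengthen a fading memory indefinitely by saturating its update gate. The proof excludes this: the bias of that gate grows at most proportionally to the unit's self-excitation.

## 4 Thresholds for standard cells

For a gated cell trained at a single horizon $T$, equation (1) reads $\Lambda'=T/(32\Lambda)$. Hence $\Lambda^2=1/4+T\alpha/16$ and $\alpha_c=12/T$, so

$$J_c^{\rm GRU}=s(6/T),\qquad J_c^{\rm LSTM}=s(3/T).$$

For a binary cue $s=\operatorname{sig}$, and the values are as follows.

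| Cell | $J_c$, $T=1$ | $J_c$, $T=2$ | $J_c$, $T=3$ | $\kappa^{-1}$ |
|---|---|---|---|---|
| GRU | 0.9975 | 0.9526 | 0.8808 | $2^{T+3}$ |
| LSTM | 0.9526 | 0.8176 | 0.7311 | $2^{T+4}$ |

Each additional step of training delay doubles the leading term of the training time.

The certificate must use the return of the *stochastic* policy. In the wide limit, the greedy policy is already perfect at the training horizons at any fixed return above chance. Greedy accuracy therefore cannot detect the transition.

## 5 Discussion

For these tasks, a policy trained and validated on short delays can be trusted at all delays. The guarantee comes from the path that gradient training takes, since other parameters with the same return forget the cue. It suggests a concrete procedure: initialize small, choose the initialization law to suit the cue structure, and train past $J_c$.

**Limitations.** *The model.* Cues are equiprobable and symmetrically encoded, and only the final decision is learned. The initialization is smaller than the usual $n^{-1/2}$ scale. We analyze gradient flow and REINFORCE, not PPO or Adam, and we report no experiments.

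*The asymptotics.* Theorem 3.2 fixes $k$ and $J_2<1$ before letting $n$ grow, and does not describe training continued forever. It leaves Gaussian initialization undecided for $k\ge2$, where the limiting dynamics have a continuum of fixed points.

## Appendix A. Related work

**Extrapolation by gradient descent.** Cohen-Karlik et al. (2022, 2023) prove temporal extrapolation for linear recurrences. Fanthomme and Monasson (2021) obtain long-time integrators from very short training sequences. Van Rossem and Saxe (2025) observe a transition to unbounded length generalization in nonlinear networks and explain it with an effective model.

**Low-rank learning.** The reduction of training to a few aligned modes comes from the theory of linear networks (Saxe et al., 2014; Schuessler et al., 2020). Qian and Pehlevan (2026) obtain an aligned rank-one solution for linear stimulus recall, and Maoutsa (2026) studies reward-driven learning in linear recurrences. Our ansatz for the trained weights is of this kind. We justify it for the full gated cells, with errors small enough to control the nonlinear dynamics for all time.

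**Attractors.** Doya (1992) and Bengio et al. (1994) identified bifurcations and robust latching as obstacles to gradient learning. Lambrechts et al. (2023) promote multistability with a separate objective. Darlan et al. (2026) observe trained networks in which distinct cues share an attractor.

That the law of the stored patterns decides between pure and mixed states goes back to Amit et al. (1985), for Hopfield networks with prescribed weights. Mastrogiuseppe and Ostojic (2018) and Beiran et al. (2021) develop the mean-field theory of low-rank networks, including the continuous attractors of the Gaussian case. Lemma B.6 is a calculation in this tradition. Our contribution is to prove that policy gradient produces these networks, with patterns inherited from the initialization, and that every perturbed trajectory is decoded correctly.

## Appendix B. Deferred proofs

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. The norm $\|\theta\|$ is the largest operator norm of a block of $\theta$. Outside B.8, constants $C$ do not depend on $n$, $\varepsilon$ or, except in B.7, on $\eta$. Set

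$$\delta=(\log n)^{-2},\qquad\zeta=n^{-1/4},\qquad\rho(\tau)=\varepsilon e^{\kappa\tau}.$$

The flow exists for all time, since $0\le J\le1$ gives $\int|\dot\theta|^2\le1$.

### B.1 Proof of Lemma 3.1

For the two cue sets,

$$s(m)=\big(1+e^{-m}+(2k-2)e^{-m/2}\big)^{-1}\qquad\text{and}\qquad s(m)=(1+e^{-m})^{-k}.$$

In both cases $s'>0$, and $s'$ is decreasing for large $m$. The right side of (1) is smooth and positive for $\alpha\ge0$, $\Lambda\ge z$, and is at most $D$ for $\Lambda\ge1$. This gives global existence and monotonicity.

Suppose $\Lambda\le1$ throughout. As $\alpha\to\infty$, all $m_T$ tend to infinity and $m_D\le m_T$. So eventually $s'(m_T)\le s'(m_D)$, and the quotient of sums in (1) is at least $p_DD\Lambda^{D-1}$. Then $\Lambda'$ is bounded below by a positive constant, a contradiction. ∎

### B.2 The trained parameters

Let $A$ be the linear map that sends $(U,V)$ to $\kappa(V,U)$ and annihilates the other blocks. Let $\Pi$ replace both $U$ and $V$ by $(U+V)/2$ and annihilate the other blocks. Let $\mathcal S$ be the subspace on which $B$, $b$ and all $W_*,U_*$ vanish.

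**Lemma B.1.** On each ball $\|\theta\|\le R$, the field $\nabla J$ and its first two derivatives are bounded independently of $n$. Moreover $\nabla J(0)=0$ and $D\nabla J(0)=A$, and $\mathcal S$ is invariant under the flow.

*Proof.* Write $\operatorname{sig}(v)=\frac12+\frac12\tanh(v/2)$. The output on a training episode is then obtained by boundedly many sums, matrix-vector products, coordinatewise products and coordinatewise $\tanh$. Since $|u\odot v|\le|u||v|$, these operations have dimension-free derivative bounds on bounded sets. So $J$ has such bounds up to order three in the norm $\|\cdot\|$. The operator norm is at most the Frobenius norm, so the bounds pass to $\nabla J$, with values measured in either norm.

By symmetry under signed permutations,

$$\nabla_y\pi(\sigma\mid m\sigma)=s'(m)\,\sigma/|\sigma|^2,\qquad\mathbb E\,\sigma\sigma^\top/|\sigma|^2=I/k.\tag{2}$$

Near the origin, $y_T=y^0+\chi(1-z)z^TV^\top U\sigma+O(\|\theta\|^3)$, where $y^0=O(\|\theta\|)$ does not depend on $\sigma$. Since $\sum_\sigma\pi(\sigma\mid y^0)=1$, (2) gives

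$$J=1/|\Sigma|+\kappa\operatorname{tr}(V^\top U)+O(\|\theta\|^3).$$

Finally, negate $B,b,W_*,U_*$. By induction on $t$, the new run from $\sigma$ is the negative of the old run from $-\sigma$. This orthogonal involution preserves $J$, so its fixed space $\mathcal S$ is invariant. ∎

**Lemma B.2 (Leaving the origin).** Let $\theta$ solve the flow, with $\|\theta(0)\|\le M\varepsilon$. On an interval $[0,\tau']$ where $\rho\le M$, let $\bar\theta$ be a curve with

$$\bar\theta(0)=\Pi\theta(0),\qquad\|\bar\theta\|\le M\rho,\qquad\|\dot{\bar\theta}-\nabla J(\bar\theta)\|\le\xi\rho^2 .$$

If $\varepsilon$ and $\xi\ge0$ are small enough in terms of $M$, then on this interval

$$\|\theta-\bar\theta\|\le\min\{2M\rho,\ C(\varepsilon\log(1/\varepsilon)+\xi)\}.$$

*Proof.* Put $d=\theta-\bar\theta$. We have $\|e^{\tau A}\|\le e^{\kappa\tau}$. Since $\Pi d(0)=0$, also $\|e^{\tau A}d(0)\|\le M\varepsilon$. While $\|d\|\le2M\rho$, Lemma B.1 gives $\|\dot d-Ad\|\le C\rho\|d\|+\xi\rho^2$. Variation of constants yields

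$$\|d(\tau)\|\le M\varepsilon+C\rho(\tau)\int_0^\tau\|d\|+C\xi\rho(\tau)^2 .$$

As $\int\rho\le M/\kappa$, Gronwall's inequality gives $\int_0^\tau\|d\|\le C(\varepsilon\tau+\xi)$. Hence $\|d\|\le M\varepsilon+C\rho\,(\varepsilon\tau+\xi)$. Since $\tau\le C\log(1/\varepsilon)$, this is strictly below $2M\rho$, so the estimate holds on the whole interval. ∎

Define the $n\times k$ matrices

$$Q=\frac{U(0)+V(0)}{\sqrt2\,\varepsilon},\qquad G=\sqrt n\,Q.$$

The rows $g_1,\dots,g_n$ of $G$ are independent copies of a vector $g$. Its coordinates $g^1,\dots,g^k$ are independent, with the law of $(X+X')/\sqrt2$ for independent $X,X'\sim\mu$. With probability tending to one,

$$\|\theta(0)\|\le C\varepsilon,\qquad\max_i|g_i|\le\zeta\sqrt n,\qquad\|Q^\top Q-I\|\le\zeta,\qquad\tfrac1n\textstyle\sum_i|g_i|^4\le C.\tag{3}$$

The first bound uses the theorem of Yin et al. (1988): an $n\times n$ matrix with i.i.d. centered entries of variance one and finite fourth moment has norm $(2+o(1))\sqrt n$ in probability. The others follow from the fourth moment by a union bound, Chebyshev's inequality and the law of large numbers. We work on the event (3).

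Let $\bar\theta(a,w)$ have $U=V=aQ$, $W=wQQ^\top$, and all other blocks zero. Put

$$\beta=rw,\qquad\lambda=z+(1-z)\beta,\qquad m_T=\chi(1-z)a^2\lambda^T,\qquad\hat J(a,w)=\sum_Tp_Ts(m_T).$$

Note that $\lambda>1$ exactly when $\beta>1$. Call $\theta$ *$(a,w)$-aligned* if $\|\theta-\bar\theta(a,w)\|\le C\delta^2$ and, for the LSTM, $\sqrt n\|W_*\|\le\delta$ for each gate. Let $a(\tau),w(\tau)$ solve

$$\dot a=\frac{1}{2k}\partial_a\hat J,\qquad\dot w=\frac1k\partial_w\hat J,\qquad a(0)=\varepsilon/\sqrt2,\quad w(0)=0.\tag{4}$$

**Proposition B.3.** Fix $a_{\max}>0$. The solution of (4) reaches $a=a_{\max}$ at a time $\tau_{\max}=\kappa^{-1}\log(1/\varepsilon)+O(1)$. Uniformly for $\tau\le\tau_{\max}$, the parameter $\theta(\tau)$ is $(a(\tau),w(\tau))$-aligned, and

$$J(\theta(\tau))=\hat J(a,w)+o(1),\qquad\lambda=\Lambda(a^2)+o(1).$$

*Proof.* By (4), $\lambda$ as a function of $\alpha=a^2$ solves the differential equation (1) from $(\varepsilon^2/2,z)$. Continuous dependence gives the last claim, and also $w\le Ca^2$. Thus $\dot a/a=\kappa+O(a^2)$, and $\dot a/a\ge1/C$. It follows that $\int a^2\,d\tau\le C$ and $\rho/C\le a\le C\rho$. This gives $\tau_{\max}$.

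Next we compute $\nabla J$ at $\bar\theta(a,w)$, where all gates equal $1/2$. Write $\approx$ for equality up to $O(\zeta\rho^2)$. By (3), a vector $Qv$ with $|v|=O(\rho)$ has entries $O(\zeta\rho)$. Hence the coordinatewise product of two such vectors is $\approx0$. In the forward and backward passes we may likewise replace $\tanh$ by the identity, $\tanh'$ by $1$, and $Q^\top Q$ by $I$. Induction on $t$, together with (2), gives

$$c_t\approx(1-z)a\lambda^tQ\sigma,\qquad y_T\approx m_T\sigma,\qquad\nabla_{c_t}\pi(\sigma\mid y_T)\approx\chi a\lambda^{T-t}s'(m_T)\,Q\sigma/|\sigma|^2 .$$

Averaging over episodes,

$$
\begin{aligned}
\nabla_UJ\approx\nabla_VJ&\approx\frac{\chi(1-z)a}{k}\sum_Tp_Ts'(m_T)\lambda^T\,Q=\dot a\,Q,\\
\nabla_WJ&\approx\frac{\chi(1-z)^2ra^2}{k}\sum_Tp_Ts'(m_T)T\lambda^{T-1}\,QQ^\top=\dot w\,QQ^\top .
\end{aligned}
$$

The gradients in $B,b,W_*,U_*$ vanish because $\bar\theta\in\mathcal S$. Each term of the gradient in $B_*$ contains the coordinatewise product of a forward and a backward vector, so it is $\approx0$.

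Lemma B.2 now applies with $\xi=C\zeta$. It gives $\|\theta-\bar\theta\|\le C(\varepsilon\log(1/\varepsilon)+\zeta)\le C\delta^2$, and hence the claim on $J$.

Finally, let $\theta^{\mathcal S}$ be the exact solution from $\Pi\theta(0)$, which stays in $\mathcal S$. The same application of Lemma B.2 shows that $\|\theta^{\mathcal S}\|\le C\rho$. Apply the lemma again, with comparison curve $\theta^{\mathcal S}$ and $\xi=0$. This gives $\|W_*\|\le C\varepsilon\log(1/\varepsilon)$, which is $o(\delta/\sqrt n)$ when $\varepsilon\le1/n$. ∎

### B.3 The deployed memory

Here $(a,w)$ ranges over a bounded subset of $[0,\infty)^2$, and $\eta\le1$. Define

$$F(c)=zc+(1-z)\tanh\big(\beta QQ^\top\phi(c)\big).$$

This map fixes $0$ and is globally $(\lambda+C\zeta)$-Lipschitz. We also use the following consequence of (3) and the Cauchy–Schwarz inequality. If $v\in[-1,1]^n$, then

$$\|\operatorname{diag}(v)Q\|^2\le\tfrac1n\textstyle\sum_iv_i^2|g_i|^2\le C|v|/\sqrt n .\tag{5}$$

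**Lemma B.4 (One step).** If $\theta$ is $(a,w)$-aligned, every $\eta$-trajectory satisfies $|c_0-(1-z)aQ\sigma|\le C(\eta+\delta)$ and

$$|c_{t+1}-F(c_t)|+|y_t-\chi aQ^\top\phi(c_t)|\le C(\eta+\delta+\delta|c_t|).\tag{6}$$

Estimate (6) also holds along any orbit of an idle map, after its first step.

*Proof.* The first claim follows from alignment and the bound on the rows of $Q$. For the Elman cell, (6) follows from the Lipschitz property of $\tanh$.

For the GRU, each gate differs from $1/2$ by a vector $v$ with $|v|\le C\delta^2(1+|c_t|)\le C\delta^2\sqrt n$. The update gate multiplies vectors with entries in $[-1,1]$, so it contributes $O(|v|)$. For the reset gate, (5) gives $\|\operatorname{diag}(v)W\|\le C\delta$, so it contributes $O(\delta|c_t|)$.

For the LSTM, alignment puts every entry of every gate within $C\delta$ of $1/2$. Hence $|h_t-\frac12\tanh c_t|\le C(\eta+\delta|c_t|)$. Substituting this into the update and the output gives (6). ∎

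We now describe the infinite-width orbit. Let $\sigma$ belong to either cue set, and put

$$\hat\sigma=\sigma/|\sigma|,\qquad S=\langle g,\hat\sigma\rangle,\qquad f=\phi\circ\tanh .$$

Independence, or exchangeability of the $\sigma_jg^j$, gives $\mathbb E[g\psi(S)]=\hat\sigma\,\mathbb E[S\psi(S)]$ for bounded $\psi$.

The function $f$ is odd and bounded, $f'(0)=1$, and $f'$ is positive and strictly decreasing on $[0,\infty)$. So for $\beta>1$ the equation

$$x=\beta\,\mathbb E[Sf(xS)]\tag{7}$$

has exactly one positive root $x^*$, which is continuous in $\beta$. Put $\psi^*(v)=\tanh(x^*v)$.

For small $u_0>0$, let $u_t=u_0\lambda^t$ and define odd profiles by

$$\psi_0(v)=\tanh(u_0v),\qquad x_t=\beta\,\mathbb E[S\phi(\psi_t(S))],\qquad\psi_{t+1}(v)=z\psi_t(v)+(1-z)\tanh(x_tv).$$

**Lemma B.5 (Growth and saturation).** The following hold uniformly in small $u_0$ and in $\beta$ in a compact subset of $(1,\infty)$:

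1. $|\psi_t(v)|\le\min(1,u_t|v|)$;
2. $x_t\ge\min(u_t,1)/C$;
3. $\mathbb E(\psi_t(S)-\psi^*(S))^2\to0$ as $u_t\to\infty$.

*Proof.* We order profiles by their values on $v\ge0$. The recursion preserves this order and nonnegativity. Part 1 follows by induction, using $x_t\le\beta u_t$.

Let $I_t=\mathbb E[S\psi_t(S)]$. From $\tanh v\ge v-v^3$ for $v\ge0$ and $\mathbb ES^4<\infty$ we get

$$I_0\ge u_0-Cu_0^3,\qquad x_t\ge\beta I_t-Cu_t^3,\qquad I_{t+1}\ge\lambda I_t-Cu_t^3.$$

Summing a geometric series gives $I_t\ge u_t-Cu_t^3$. So there is a constant $u_*>0$ such that $x_t\ge u_t/2$ whenever $u_t\le u_*$. Let $t_*$ be the last such time. For a small constant $x_->0$,

$$\psi^-\le\psi_{t_*+1}\le\operatorname{sign},\qquad\psi^-(v)=(1-z)\tanh(x_-v).$$

Since $\beta>1$, we may take $x_-$ so small that $\beta\,\mathbb E[S\phi(\psi^-(S))]\ge(1-z)x_-$. By concavity, $\tanh((1-z)x_-v)\ge\psi^-(v)$ for $v\ge0$. Hence the iterates of $\psi^-$ increase, which completes part 2.

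The iterates of $\operatorname{sign}$ decrease. By dominated convergence, both sequences tend to nonzero fixed profiles, and by (7) both limits equal $\psi^*$. The $L^2$ distance between the two sequences is decreasing and continuous in $\beta$. By Dini's theorem it tends to zero uniformly. Since $t-t_*\to\infty$ as $u_t\to\infty$, part 3 follows. ∎

Stability of the limiting state is governed by the positive semidefinite $k\times k$ matrix

$$H=\beta\,\mathbb E\big[gg^\top f'(x^*S)\big].$$

**Lemma B.6 (Stability).** In cases (a), (b) and (c) of Theorem 3.2, $\|H\|<1$ for every $\beta>1$.

*Proof.* By symmetry $\hat\sigma$ is an eigenvector. Since $f'(v)<f(v)/v$ for $v\ne0$, its eigenvalue is less than $\beta\,\mathbb E[Sf(x^*S)]/x^*=1$. This settles (a). In the other cases $H$ is scalar on $\hat\sigma^\perp$, and it remains to bound that scalar.

*(b)* The scalar is $\beta\,\mathbb Ef'(x^*S)$, and $S$ has the triangular density on $[-\sqrt6,\sqrt6]$. Integration by parts gives

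$$\mathbb E[S\psi(S)]=\mathbb E[\Upsilon(S)\psi'(S)],\qquad\Upsilon(v)=1+\tfrac16|v|\big(\sqrt6-2|v|\big).$$

Thus $\mathbb E\Upsilon(S)=1$, and (7) becomes $\beta\,\mathbb E[\Upsilon(S)f'(x^*S)]=1$. For $v\ne0$, the quantities $\Upsilon(v)-1$ and $f'(x^*v)-f'(x^*\sqrt6/2)$ have the same sign. Taking the expectation of their product gives $\mathbb E[(\Upsilon(S)-1)f'(x^*S)]>0$. So the scalar is less than one.

*(c)* We may take $\sigma=(1,\dots,1)$. The coordinates of $g$ are again scale mixtures, $g^j=\sqrt{\nu_j}N_j$. Put $Z=x^*S$. The scalar is $\frac\beta2\mathbb E[(g^1-g^2)^2f'(Z)]$.

By (7), $\beta\,\mathbb E[g^jf(Z)]=x^*/\sqrt k$. Gaussian integration by parts, conditionally on $\nu$, turns this into $\beta\,\mathbb E[\nu_jf'(Z)]=1$.

Given $\nu$, write $g^1-g^2$ as $\ell Z$ plus an independent centered Gaussian. The coefficient $\ell$ is nonzero when $\nu_1\ne\nu_2$. Then

$$\mathbb E[(g^1-g^2)^2f'(Z)\mid\nu]=(\nu_1+\nu_2)\,\mathbb E[f'(Z)\mid\nu]+\ell^2\operatorname{Cov}\big(Z^2,f'(Z)\mid\nu\big).$$

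Since $f'$ strictly decreases in $|Z|$, the last term is nonpositive, and it is negative when $\nu_1\ne\nu_2$. That event has positive probability, so the scalar is less than one. ∎

### B.4 From the limiting orbit to all perturbed trajectories

**Proposition B.7.** Let $(a,\beta)$ range over a compact subset of $(0,\infty)\times(1,\infty)$. In cases (a), (b) and (c) there is an $\eta>0$ such that, with probability tending to one, every aligned parameter is $\eta$-robustly DHI.

*Proof.* Rounding preserves alignment up to a constant, so we may assume that $(a,w)$ lies on a grid of mesh $\delta^2$. Fix a cue and put

$$u_0=(1-z)a|\sigma|/\sqrt n,\qquad S_i=\langle g_i,\hat\sigma\rangle,\qquad\bar c_t=(\psi_t(S_i))_i,\qquad c^*=(\psi^*(S_i))_i .$$

Let $H_n=\frac\beta n\sum_ig_ig_i^\top f'(x^*S_i)$.

*Step 1: concentration.* By Chebyshev's inequality and Lemma B.5(1), each of the following fails with probability at most $C/(n\delta^2)$:

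$$
\begin{gathered}
\big|\tfrac\beta nG^\top\phi(\bar c_t)-x_t\hat\sigma\big|\le\delta u_t,\qquad\big|\tfrac\beta nG^\top\phi(c^*)-x^*\hat\sigma\big|\le\delta,\\
\tfrac1n|\bar c_t-c^*|^2\le\mathbb E(\psi_t(S)-\psi^*(S))^2+\delta,\qquad\|H_n-H\|\le\delta .
\end{gathered}\tag{8}
$$

A union bound gives (8) simultaneously for all cues, all grid points and all $t\le(\log n)^2$.

*Step 2: a trap around $c^*$.* Let $D_1=\operatorname{diag}(\tanh'(x^*S_i))$, $D_2=\operatorname{diag}(\phi'(c_i^*))$ and

$$L=zI+(1-z)\beta D_1QQ^\top D_2 .$$

Then $Q^\top D_2L=(zI+(1-z)H_n)Q^\top D_2$. For the norm $\mathcal N(d)=|Q^\top D_2d|+\epsilon_0|d|$ this gives

$$\mathcal N(Ld)\le\big(z+(1-z)\|H_n\|+C\epsilon_0\big)|Q^\top D_2d|+z\epsilon_0|d| .$$

By Lemma B.6 we can fix $\epsilon_0>0$ so that $L$ is a strict contraction, uniformly in $n$. The norm $\mathcal N$ is then uniformly equivalent to the Euclidean norm.

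On the ball $\mathcal B=\{c:\mathcal N(c-c^*)\le\varrho\sqrt n\}$, the diagonal factors in $DF(c)$ differ from $D_1,D_2$ by vectors of norm at most $C(\varrho+\delta)\sqrt n$. By (5),

$$\|DF(c)-L\|\le C(\varrho+\delta)^{1/2}.$$

So $F$ is a uniform strict contraction on $\mathcal B$ for a small constant $\varrho$. By (8), $|F(c^*)-c^*|=o(\sqrt n)$, and the error in (6) is also $o(\sqrt n)$ on $\mathcal B$. Therefore an $\eta$-trajectory that enters $\mathcal B$ never leaves it. Inside $\mathcal B$,

$$y_t=\chi a\sqrt n\,\big(x^*\hat\sigma/\beta+O(\varrho)+o(1)\big).$$

Since $\langle\sigma-\sigma',\hat\sigma\rangle\ge1/C$ for $\sigma'\ne\sigma$, the margin there is bounded below if $\varrho$ is small enough.

*Step 3: reaching the trap.* By Lemma B.5(3) and (8), there is a constant $R\ge1$ such that $\mathcal N(\bar c_{t_1}-c^*)\le\varrho\sqrt n/2$ at the first time $t_1$ with $u_{t_1}\ge R$. Note that $t_1=O(\log n)$ and $\lambda^{t_1}\le CR\sqrt n$.

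We have $|\bar c_t|\le C\lambda^t$, and (8) gives $|F(\bar c_t)-\bar c_{t+1}|\le C\delta\lambda^t$. By Lemma B.4 and the global Lipschitz bound on $F$, the distance $d_t=|c_t-\bar c_t|$ satisfies

$$d_0\le C(\eta+\delta),\qquad d_{t+1}\le(\lambda+C\delta)d_t+C\eta+C\delta\lambda^t.$$

Since $\delta t_1\to0$ and $\sum_t\lambda^{-t}\le C$, we obtain $d_t\le C\lambda^t(\eta+o(1))$ for $t\le t_1$. For a small constant $\eta$ this places $c_{t_1}$ in $\mathcal B$.

For $t\le t_1$, (6) and (8) also give

$$y_t=\chi a\sqrt n\,x_t\hat\sigma/\beta+O\big(\lambda^t(\eta+o(1))\big).$$

Lemma B.5(2) gives $\sqrt n\,x_t\ge\lambda^t/(CR)$. So for small $\eta$ the margin is bounded below before $t_1$ as well. All the trajectories are uniformly bounded. ∎

### B.5 Proof of Theorem 3.2

Along the curve $\lambda=\Lambda(a^2)$, the return $\hat J$ increases strictly from $1/|\Sigma|$ to $1$, and equals $J_c$ when $\lambda=1$. Choose $a_{\max}$ where it exceeds $J_2$. The true return is nondecreasing, so by Proposition B.3 every time with $J\le J_2$ precedes $\tau_{\max}$. When $J=J_2$ we have $a\ge1/C$, and $a$ is comparable to $\rho$. This proves part 3.

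If $J_1\le J\le J_2$, then $(a,\beta)$ lies in a fixed compact subset of $(0,\infty)\times(1,\infty)$. Proposition B.7 proves part 2.

If $J\le J_0$, then $\lambda+C\zeta\le\lambda_0$ for a constant $\lambda_0\in(0,1)$. By (6), every idle orbit satisfies

$$|c_{t+1}|\le(\lambda_0+C\delta)|c_t|+C\delta$$

after its first step. So it eventually stays in a ball of radius $C\delta$ around the zero state. On that ball, the Jacobian of the idle map is within $O(\delta)$ of the Jacobian $L_0$ of the cell $\bar\theta(a,w)$ at zero, and $\|L_0^j\|\le C\lambda_0^j$. Hence any two orbits approach each other exponentially. Applied to an orbit and its shift, this shows that the orbit converges to a fixed point. All orbits share that limit, which proves part 1. ∎

### B.6 Proof of Corollary 3.3

The REINFORCE estimate is the reward times the gradient of the log-probability of the sampled action. It is unbiased for $\nabla J$. As in Lemma B.1, on bounded sets of $\|\theta\|$ its Frobenius norm is at most $C$, and $\nabla J$ is $C$-Lipschitz in that norm.

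Use step size $\ell$, and stop the iterates if they move more than distance one from the flow. By Doob's inequality, the accumulated noise up to time $\tau_{\max}$ stays below $\ell^{1/4}$, except with probability $C\ell^{1/2}\tau_{\max}$. The discrete Gronwall inequality then bounds the distance to the flow by

$$e^{C\tau_{\max}}\big(\ell^{1/4}+C\ell\tau_{\max}\big).$$

For $\ell=\varepsilon^K$ with $K$ large, this is at most $\varepsilon$. So the conclusions of Proposition B.3 hold for the first $\tau_{\max}/\ell$ iterates, and B.5 applies to them. ∎

### B.7 Proof of Theorem 3.4

Here $z=0$, $\phi$ is the identity and $\lambda=\beta>1$. Consider

$$\Psi(x)=\beta\,\mathbb E[g\tanh\langle g,x\rangle],\qquad x\in\mathbb R^k.$$

*Step 1: the limiting map mixes the cues.* Conditional Gaussian integration by parts gives $\Psi_j(x)=M_j(x)x_j$, where

$$M_j(x)=\beta\,\mathbb E\Big[\nu_j\,\omega\Big(\sum_l\nu_lx_l^2\Big)\Big],\qquad\omega(v)=\mathbb E\tanh'(\sqrt vN).$$

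So $\Psi$ preserves the open positive orthant. Let $v=\sum_l\nu_lx_l^2$, and let $\tilde v$ be the same sum with $\nu_j$ and $\nu_l$ exchanged. Then

$$M_j-M_l=\tfrac\beta2\,\mathbb E\big[(\nu_j-\nu_l)(\omega(v)-\omega(\tilde v))\big],\qquad v-\tilde v=(\nu_j-\nu_l)(x_j^2-x_l^2).$$

Since $\omega$ is strictly decreasing, $M_j(x)>M_l(x)$ whenever $0\le x_j<x_l$.

At a fixed point in the closed orthant, the nonzero coordinates are therefore equal. By uniqueness of the positive root of (7), there are finitely many such fixed points. At each of them, including the origin, every zero coordinate has $M_j>1$.

By convexity of $\log\cosh$, the function $\beta\,\mathbb E\log\cosh\langle g,x\rangle-|x|^2/2$ increases by at least $|\Psi(x)-x|^2/2$ at each step. Orbits are bounded, so their increments tend to zero and their limit points are fixed. Hence each orbit in the open orthant converges. Its limit has no zero coordinate, because that coordinate would eventually increase. The limit is thus $x^*\mathbf 1/\sqrt k$, where $\mathbf 1=(1,\dots,1)$.

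This point is attracting by Lemma B.6(c). So the convergence is uniform over compact sets of starting points in the open orthant and of $\beta>1$.

*Step 2: two cues enter the same trap.* For $j=1,2$, let $\xi=e_j+\eta'\mathbf 1$, with $\eta'>0$ a small constant. After cue $e_j$, a displacement of size at most $\eta$ moves the state to $\bar c_0=aQ\xi$. From then on use $o_t=0$ and no displacement. Define

$$x^{(0)}=\beta a\xi/\sqrt n,\qquad x^{(t+1)}=\Psi(x^{(t)}),\qquad\bar c_{t+1}=\tanh(Gx^{(t)}).$$

We have $\beta-C|x|^2\le M_l(x)\le\beta$. So while $\beta^t/\sqrt n$ is below a small constant, each coordinate of $x^{(t)}$ lies between one half of and the full corresponding coordinate of $\beta^tx^{(0)}$. The orbit therefore meets a compact subset of the open orthant that does not depend on $n$. By Step 1, it is as close as we wish to $x^*\mathbf 1/\sqrt k$ once $\beta^t/\sqrt n$ exceeds a large constant.

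Round $(a,w)$ and apply Chebyshev's inequality as in (8). This gives $|F(\bar c_t)-\bar c_{t+1}|\le C\delta\beta^t$ for $t\le(\log n)^2$. The recursion in Step 3 of Proposition B.7, now without displacements, gives $|c_t-\bar c_t|=o(\beta^t)$ for $t=O(\log n)$.

Both trajectories thus enter, within $O(\log n)$ steps, the ball $\mathcal B$ built in that proof for $\sigma=\mathbf 1$. Its construction used only alignment and Lemma B.6(c), so it is available here.

*Step 3: merging.* By alignment and (5), the Jacobian of the true idle map is within $C\delta$ of $DF$. So this map is also a uniform strict contraction on $\mathcal B$. After $O(\log n)$ more steps, the two states are within $\eta$ of each other. One displacement makes them equal. ∎

### B.8 Proof of Theorem 3.5

Constants may now depend on $n$ and on the initial point. Changing the sign of a hidden unit is an isometry of the parameters that preserves $J$. So we may assume that $U+V>0$ entrywise in $\theta_0$.

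*Step 1: an invariant cone.* On $\mathcal S$ the gates are constant vectors, and the two cues give opposite runs. Hence $J=\sum_Tp_Ts(m_T)$, where now $s=\operatorname{sig}$ and $m_T=V^\top h_T$ is computed from cue $+1$.

If $U,V,W\ge0$, all states are nonnegative. So are the partial derivatives of $J$ with respect to $U$, $V$, $W$, the reset bias of the GRU and the gate biases of the LSTM. The closed cone $\{U,V,W\ge0\}\subset\mathcal S$ is therefore invariant, and these parameters are nondecreasing in it. In particular

$$\mathcal K=\{\theta\in\mathcal S:\ U,V>0,\ W\ge0\}$$

is invariant. By the assumption on $p$, all entries of $W$ are positive at positive times.

Define the *self-gain* of unit $j$ as $W_{jj}$ for the Elman cell, $\gamma^r_jW_{jj}$ for the GRU, and $\gamma^f_j+\gamma^i_j\gamma^o_jW_{jj}$ for the LSTM. Self-gains are nondecreasing.

*Step 2: on every trajectory in $\mathcal K$, some self-gain exceeds one.* Suppose not. Then the diagonal of $W$ is bounded.

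We claim that $h_{t,j}\ge1/C$ for all $j$, all $0\le t\le D$ and all $\tau\ge1$. For the Elman cell and the LSTM this follows from monotonicity in the parameters. For the GRU, let $b^z$ be the bias of the update gate, $\tilde h_t$ the $\tanh$ term, and $P_{t,j}\ge0$ the total derivative of $J$ with respect to $h_{t,j}$. Then

$$
\begin{aligned}
\dot b^z_j&=\sum_tP_{t,j}(1-\gamma^z_j)\,\gamma^z_j\,(h_{t-1,j}-\tilde h_{t,j}),\\
\dot W_{jj}&=\sum_tP_{t,j}(1-\gamma^z_j)\,\gamma^r_j\,h_{t-1,j}(1-\tilde h_{t,j}^2).
\end{aligned}
$$

Since $h-\tilde h\le h(1-\tilde h^2)$ on $[0,1]^2$, we get $\dot b^z_j\le\dot W_{jj}/\gamma^r_j$. So $b^z$ is bounded above and $1-\gamma^z_j\ge1/C$. The claim follows by induction on $t$.

In each cell, $\dot W_{ij}$ is a combination of the $h_{t-1,j}$ with nonnegative coefficients that do not depend on $j$. By the claim, $\dot W_{ij}\le C\dot W_{ii}$. Hence $W$ is bounded, and so are the arguments of $\tanh$ at steps $1\le t\le D$. Keeping only the last step of each episode gives

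$$\dot W_{ii}\ge\Gamma/C,\qquad\Gamma=\sum_{T\ge1}p_Ts'(m_T).$$

Thus $\int\Gamma\,d\tau<\infty$. Also $\dot V_i\le\Gamma+p_0s'(m_0)$. There are two cases.

- If $\int p_0s'(m_0)\,d\tau<\infty$, then $V$ and all $m_T$ are bounded. So $\Gamma\ge1/C$, a contradiction.
- Otherwise the cell is Elman. The bound $\dot U_i\ge p_0s'(m_0)V_i\tanh'(U_i)$ forces $U_i\to\infty$ for every $i$. The entries of $h_0$ tend to $1$, while those of $h_1$ stay bounded away from $1$. Eventually $0\le m_1\le m_0$, so $\Gamma\ge p_1s'(m_0)$. This again contradicts $\int\Gamma\,d\tau<\infty$.

*Step 3: a self-gain above one gives robust DHI.* Let $\theta\in\mathcal K$ have $W>0$ and self-gain above one at unit $j$. For small $v>0$ take

$$\mathcal R=\{h\in[0,1]^n:\ h_j\ge v\}$$

for the Elman cell and the GRU. For the LSTM take

$$\mathcal R=\{(c,h)\in[0,C_0]^n\times[0,1]^n:\ c_j\ge v,\ h_j\ge\gamma_j^o\tanh v\},\qquad C_0>\max_i\frac1{1-\gamma^f_i}.$$

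The idle map sends $\mathcal R$ into its interior relative to the state space. Indeed, the self-gain makes the new $c_j$ exceed $v$, and $W_{ij}>0$ makes every other coordinate positive.

For small $v$, the state after cue $+1$ lies in this interior. The output is positive on $\mathcal R$. The set $-\mathcal R$ serves the other cue. These are strict conditions on compact sets, so they survive small displacements and small changes of $\theta$ in any direction. A full neighborhood of $\theta$ is therefore robustly DHI.

*Step 4: small initialization reaches the cone.* Let $\theta^{\mathcal S}$ be the solution from $\varepsilon\Pi\theta_0\in\mathcal K$. By Lemma B.1 and variation of constants, $\|\theta^{\mathcal S}-\rho\,\Pi\theta_0\|\le C\rho^2$ while $\rho$ is at most a small constant $\rho_0$. So when $\rho=\rho_0$, this solution lies in a compact set $\mathcal K_0\subset\mathcal K$ that does not depend on $\varepsilon$. At that time $\|\theta-\theta^{\mathcal S}\|\to0$ as $\varepsilon\to0$, by Lemma B.2 with $\xi=0$.

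By Step 2, monotonicity of the self-gains and compactness, there is a time after which all trajectories from $\mathcal K_0$ satisfy the hypothesis of Step 3. Over any later bounded time interval, they fill a compact subset of an open set of robustly DHI parameters. Continuous dependence on initial conditions places $\theta$ in that open set on the same interval, for all small $\varepsilon$. ∎
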